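# Estimating the Maximum of a Regression Function Without Finding It: Selective Sampling When the Margin Exponent Is Attained

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selective sampling for a Hölder regression function whose near-maximal sets have volume of exact order $t^\gamma$, with a relative remainder of order $t^\rho$. Under the usual one-sided margin condition, a single rate is known for three tasks: estimating the level set of the maximum, finding a near-maximizer, and estimating the maximal value. We show that these tasks have three different minimax rates when the margin exponent is attained, and we determine them. The value is the easiest, since it can be extrapolated from points that are not near-maximal. For $\gamma\ne2$ its rate is found up to constants, and it is parametric if and only if $\gamma<2$ or $\beta(\gamma+2\rho)\ge d$, where $\beta$ is the smoothness and $d$ the dimension. Adaptation to all parameters costs only logarithms for self-similar functions, but it costs a power of the sample size in general.

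**Keywords:** Regression, selective sampling, margin condition, endpoint estimation, minimax rates, adaptation.

## 1. Introduction

Consider a random pair $(X,Y)\in[0,1]^d\times\mathbb R$ with unknown law $P$ and continuous regression function $\eta(x)=\mathbb E(Y|X=x)$. A learner chooses design points one at a time and observes a noisy response at each. It may want to know the value $M=\max\eta$, a point where $\eta$ is close to $M$, or the whole set $L_M=\{\eta=M\}$.

Minsker (2013) treats these tasks together. He assumes that $\eta$ is $\beta$-Hölder with $\beta\le1$ and satisfies the margin condition
$$\mu(t):=\mathrm{Vol}\{x:\ M-\eta(x)\le t\}\lesssim t^\gamma .$$
His algorithm reaches accuracy $\varepsilon$ with $\varepsilon^{-(2+d/\beta-\gamma)}$ measurements, up to logarithms, and he conjectures that this is optimal for the value. To adapt to $\beta$, he requires that the smoothness exponent be attained, through a self-similarity condition in the spirit of Giné and Nickl (2010). No such requirement is placed on $\gamma$. We ask: *what do the three tasks cost when the margin exponent is attained too?*

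This assumption links the problem to extreme value theory. If $\mu(t)=ct^\gamma(1+O(t^\rho))$, then $M$ is the endpoint of a distribution of the kind studied by Hall (1982), and one may hope to estimate it by extrapolation. For noiseless random search, this idea goes back to de Haan (1981). In our setting the function values are noisy, and the points from which to extrapolate must themselves be searched for.

Two lines of work are closest to ours. The first uses smoothness and an upper bound on the size of near-optimal sets (Kleinberg et al. (2008), Bubeck et al. (2011), Grill et al. (2015)). It leads to the exponent $2+d/\beta-\gamma$. Wang et al. (2018) show that, for finding a near-maximizer, this exponent is optimal even over a shrinking sup-norm neighborhood of a fixed function. The members of such a neighborhood need not obey a lower bound on $\mu$.

The second line, infinitely many armed bandits, assumes $\mu(t)\asymp t^\gamma$ and no smoothness. There the exponent is $\max(2,\gamma)$, both for finding a good arm (Carpentier and Valko (2015)) and for estimating the maximum (Wang et al. (2022)). Lower volume bounds also appear in the analysis of random search by Han et al. (2023).

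For $2<\gamma<d/\beta$, our exponents for the location and for the value are strictly below both $2+d/\beta-\gamma$ and $\gamma$. The exponent for the value decreases further as $\rho$ grows, until it reaches $2$. The main technical step is the matching lower bound, which hides a shift of the endpoint on many scales at once while keeping the power law intact.

Section 2 states the assumptions and the main result. Sections 3 and 4 contain the lower and upper bounds, including those on adaptation. Two auxiliary lemmas are proved in the appendices.

## 2. Notations, assumptions and overview of results

Let $\|\cdot\|$ be the sup-norm on $\mathbb R^d$, and write $\Delta=M-\eta$ and $a=d/\beta$. Throughout, $0<\beta\le1$, $0<\gamma\le a$ and $\rho\ge0$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and the parameters of the assumptions below.

The point $X_k$ is drawn from a distribution chosen by the learner on the basis of the past. Point masses are allowed, so the marginal law of $X$ plays no role. Given $X_k=x$, the response has law $P_{Y|X=x}$ and is independent of the past.

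**Assumption 1** *For every $x$, $\mathbb E\big(e^{|Y-\eta(x)|/\sigma}\,\big|\,X=x\big)\le2$.*

**Assumption 2** *For all $x,y$, $|\eta(x)-\eta(y)|\le B\|x-y\|^\beta$.*

**Assumption 3** *There is an unknown $\ell\in[-K,K]$ such that*
$$\Big|\log\frac{\mu(t)}{t^\gamma}-\ell\Big|\le Kt^\rho,\qquad 0<t\le1 .$$

For $\rho=0$ this says only that $\mu(t)\asymp t^\gamma$. For $\rho>0$ it is Hall's second-order condition. It concerns only the distribution of the values of $\eta$, and it prescribes neither the shape nor the number of components of a level set.

Let $\bar\eta_m$ be obtained by averaging $\eta$ over the dyadic cubes of side $2^{-m}$. The next condition is the self-similarity assumption of Minsker (2013). We use it only for adaptation.

**Assumption 4** *For all $m\ge1$, $\sup_x|\eta(x)-\bar\eta_m(x)|\ge B_22^{-\beta m}$.*

**Definition 1** *The class $\mathcal Q(\beta,\gamma,\rho)$ consists of all $P$ satisfying Assumptions 1–3. The numbers $n_{\rm val}(\varepsilon)$, $n_{\rm loc}(\varepsilon)$ and $n_{\rm set}(\varepsilon)$ are the smallest budgets with which some strategy achieves, respectively,*
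$$|\hat M-M|\le\varepsilon,\qquad \Delta(\hat x)\le\varepsilon,\qquad L_M\subseteq\hat L\subseteq\{\Delta\le\varepsilon\},$$
*with probability at least $3/4$ for every $P\in\mathcal Q(\beta,\gamma,\rho)$.*

Define
$$\lambda(\beta,\gamma,\rho)=2+\frac{(\gamma-2)_+\,(a-\gamma-2\rho)_+}{a(1+\rho)} .$$
When $\gamma\ge2$ and $2\rho\le a-\gamma$, this can be rewritten as
$$\lambda(\beta,\gamma,\rho)=\frac{\gamma+2\rho}{1+\rho}\cdot\frac{a+2-\gamma}{a}. \tag{1}$$

**Theorem 2** *Let $B,K,\sigma$ be large enough in terms of $d,\beta,\gamma,\rho$. If $\gamma\neq2$, then as $\varepsilon\to0$,*
$$n_{\rm val}(\varepsilon)\asymp\varepsilon^{-\lambda(\beta,\gamma,\rho)},\qquad n_{\rm loc}(\varepsilon)\asymp\varepsilon^{-\lambda(\beta,\gamma,0)} .$$
*If $\gamma=2$, both lie between $c\varepsilon^{-2}$ and $C\varepsilon^{-2}\log^2(1/\varepsilon)$. For every $\gamma$,*
$$\varepsilon^{-(2+a-\gamma)}\lesssim n_{\rm set}(\varepsilon)\lesssim\varepsilon^{-(2+a-\gamma)}\log(1/\varepsilon).$$

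This follows from Theorems 4 and 11. Adaptation is treated in Theorems 7 and 12.

**Remark 3** *The three exponents are distinct whenever $2<\gamma<a$ and $\rho>0$. For example, let $d=10$, $\beta=1$ and $\gamma=6$. Both earlier approaches give the exponent $6$. The true exponents are $6$ for the level set and $3.6$ for the location. For the value, the exponent is $2.4$ when $\rho=1$ and $2$ when $\rho\ge2$. Minsker's conjecture concerns the larger, one-sided class and is not contradicted.*

### 2.1. Overview of estimation technique

Suppose we know a threshold $z$ with $M-z\asymp s$. Above $z$, the values of $\eta$ follow a power law up to a relative error $s^\rho$. Three moments of $(\eta-z)_+$, each known to relative accuracy $s^\rho$, therefore determine $M$ to within $s^{1+\rho}$.

To estimate these moments we place one random point in each cube of volume $v=s^{\gamma+2\rho}$. Most of the points lie below $z$ and must be discarded cheaply. We first discard whole dyadic cubes. Refinement stops when the cubes have volume $v$, where $\eta$ oscillates by about $\tau=v^{1/a}$. After that, only the surviving points are measured more precisely. For $\gamma>2$ the cost peaks at the switch, where $\tau^\gamma/v$ cubes need $\tau^{-2}$ measurements each. This gives (1).

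A cube that appears to lie below $z$ is retained with a fixed small probability and reweighted. The estimates then remain unbiased even when a test fails, so no union bound is needed and no logarithm is lost.

## 3. Lower bounds

In this section the noise is standard normal and $\varepsilon$ is small. Constants depend only on $d,\beta,\gamma,\rho$, unless a subscript indicates otherwise.

**Theorem 4** *Let $B,K,\sigma$ be large enough.*

*(a) $n_{\rm val}(\varepsilon)\gtrsim\varepsilon^{-\lambda(\beta,\gamma,\rho)}$.*

*(b) $n_{\rm loc}(\varepsilon)\gtrsim\varepsilon^{-\lambda(\beta,\gamma,0)}$ and $n_{\rm set}(\varepsilon)\gtrsim\varepsilon^{-(2+a-\gamma)}$. These two bounds hold even if the learner is given $M$ and $\ell$ and knows that $\mu(t)=e^\ell t^\gamma$ on $(0,1]$.*

The proof uses two lemmas. The first limits the ability of a sequential strategy to find, or to count, weak signals.

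**Lemma 5** *Take $N$ cubes with disjoint interiors, called cells. For $S\subseteq\{1,\dots,N\}$ let $\eta_S=\eta_\emptyset+\sum_{i\in S}g_i$, where $|g_i|\le\tau$ and $g_i$ vanishes outside the interior of cell $i$. Fix a strategy with $n$ measurements, and put $\chi=n\tau^2/N$. Let $\mathbb P_m$ be the law of the data when $S$ is a uniformly random set of size $m$.*

*(i) If $m=1$, any guess of $S$ is correct with probability at most $1/N+\sqrt\chi/2$.*

*(ii) If $m\ge0$, $r\ge1$ and $m+r\le N/4$, then*
$$\mathrm{TV}(\mathbb P_m,\mathbb P_{m+r})\le C\Big(1+\frac r{\sqrt{m+1}}\Big)\chi^{1/6}.$$

**Proof** See Appendix A. ■

By the *distribution function* of $f$ we mean $t\mapsto\mathrm{Vol}\{f\le t\}$, and by its *density* the derivative of this function. The second lemma realizes a prescribed distribution function.

**Lemma 6** *Let $0\le e\le t_*<2$. Let $G$ be absolutely continuous on $[0,2]$, with $G=0$ on $[0,t_*]$ and $G'(t)\asymp(t-e)^{\gamma-1}$ a.e. on $(t_*,2)$. Define the well*
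$$g(x)=G^{-1}\big((2\|x\|)^d\big)\in[t_*,2],$$
*with $g=2$ where $(2\|x\|)^d\ge G(2)$. Then $g$ has distribution function $G$ on $[0,2)$ and is $\beta$-Hölder with a bounded constant.*

**Proof** The first claim is immediate. As a function of $r=\|x\|$, the well satisfies $g'(r)\asymp r^{d-1}(g-e)^{1-\gamma}$ on the bounded interval where $g<2$. This is bounded if $\gamma\le1$. If $\gamma>1$, then $r^d\lesssim(g-e)^\gamma$ gives $g'(r)\lesssim r^{d/\gamma-1}$. Finally, $r^{d/\gamma}$ is $\beta$-Hölder on bounded sets because $\beta\le\min(1,d/\gamma)$. ■

**The construction.** Fix $q>1$ and a small $\kappa\in(0,1)$. Take small levels $\tau_j=\tau_0q^j$ and side lengths $h_j$, for $0\le j\le J$, such that
$$\tau_j/h_j^\beta\ \text{ is bounded as }\varepsilon\to0,\qquad h_j^d\le c_*\kappa\tau_j^\gamma, \tag{2}$$
where $c_*=c_*(d,\gamma,q)$ is small. Let $R_j$ and $R_j'$ be the multiples of $h_j$ nearest to $(\kappa\tau_j^\gamma)^{1/d}$ and $(\kappa q^{\gamma/2}\tau_j^\gamma)^{1/d}$. Then $R_j'-R_j\asymp R_{j+1}-R_j'\asymp R_j$. The *shell* $\{R_j\le\|x\|\le R_j'\}$ is tiled by cells of side $h_j$, and their number satisfies
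$$N_j\asymp\kappa\tau_j^\gamma/h_j^d,\qquad N_j\ge8 .$$

We define a continuous function $f$ on $\mathbb R^d$. Off the shells it depends only on $\|x\|$. It equals $\tau_0/2$ at the origin and $\tau_j$ on the boundary of shell $j$, and it is affine in $\|x\|$ in the gaps. Beyond the last shell it equals $\tau_J(\|x\|/R_J')^{d/\gamma}$.

In a cell of shell $j$ with center $x_i$, the function depends only on $u=2\|x-x_i\|/h_j\in[0,1]$. There are two kinds of cell.

- In a *vacant* cell, $f=\tau_j(1+u)/2$.
- In an *occupied* cell, $f$ follows a profile specified below on the *core* $\{u\le1/2\}$. On the *rim* $\{1/2\le u\le1\}$ it is affine in $u$ and rises to $\tau_j$.

Every core profile will have $\beta$-Hölder constant $O(\tau_j)$ in $u$ and values in $[0,\tau_j/2]$. We need two properties of $f$.

**(F1)** *On bounded sets, $f$ is $\beta$-Hölder uniformly in $\varepsilon$ and in the choice of occupied cells.* Extend the radial part by the constant $\tau_j$ across shell $j$. Its slope at radius $r$ is at most $C_\kappa\max(r,R_0)^{d/\gamma-1}$, so it is $\beta$-Hölder. The remainder is a sum of functions supported in distinct cells and vanishing on their boundaries. Each has Hölder constant $O(\tau_j/h_j^\beta)$.

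**(F2)** *The complement of the occupied cells contributes at most $C\kappa t^{\gamma-1}1\{t\ge\tau_0/2\}$ to the density of $f$.* A gap, or the vacant part of a shell, takes values $t\asymp\tau_j$ and has density $O(R_j^d/\tau_j)=O(\kappa\tau_j^{\gamma-1})$. Boundedly many $j$ contribute at each $t$. The exterior has density of order $\kappa t^{\gamma-1}$.

To obtain a regression function, truncate $f$ at level $2$ and place it next to a well from Lemma 6, inside a cube of fixed side $L$. Use the value $2$ elsewhere, rescale to $[0,1]^d$, and change the sign. Below level $2$ the two distribution functions add. Rescaling multiplies them by $e^\ell=L^{-d}$, a factor we suppress.

One may also add a fixed cusp $(1-\|x-x_0\|^\beta)_+$ on the flat part, which makes Assumption 4 hold with a small $B_2$. Theorem 4 therefore remains valid under self-similarity.

**Proof of Theorem 4(b)** Take $J=0$ and $q=2$, and write $\tau=\tau_0$, $h=h_0$. Occupy one uniformly chosen cell, with core profile $2\varepsilon(2u)^{d/\gamma}$. Define $h$ by $(h/2)^d=\pi(2\varepsilon)^\gamma$, so that the core has distribution function $\pi t^\gamma$ on $[0,2\varepsilon]$. With a large constant $A$, choose the fraction $\pi$ and the level $\tau$ as follows.

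| Task | $\pi$ | $\tau$ |
|---|---|---|
| location, $\gamma>2$ | $1$ | $A\varepsilon^{\gamma/a}$ |
| location, $\gamma\le2$ | $1$ | $A\varepsilon$ |
| level set | $\varepsilon^{a-\gamma}/2$ | $A\varepsilon$ |

In each case $A\varepsilon\le\tau\le C_Ah^\beta$ and $h^d\lesssim\varepsilon^\gamma$. Thus (2) holds once $A$ is large in terms of $\kappa$.

On $[2\varepsilon,\tau]$ the rim has density at most
$$C\varepsilon^\gamma/\tau\le CA^{-\min(\gamma,1)}t^{\gamma-1}.$$
Choose $\kappa$ small and then $A$ large. By (F2), the complement of the core has density at most $\frac\gamma2t^{\gamma-1}1\{t\ge2\varepsilon\}$.

Lemma 6 now applies to $G(t)=t^\gamma-\mathrm{Vol}\{f\le t\}$ with $e=0$. We have $t_*=2\varepsilon$ in the first two cases and $t_*=0$ in the third. Whichever cell is occupied, the resulting regression function has $M=0$ and $\mu(t)=e^\ell t^\gamma$ on $(0,1]$.

In the first two cases, $\{\Delta\le\varepsilon\}$ lies inside the occupied cell. In the third, the center of the occupied cell belongs to $L_M$, while $\Delta=\tau/2>\varepsilon$ at all other cell centers. So a successful strategy identifies the occupied cell. Lemma 5(i) gives
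$$n\gtrsim N_0/\tau^2\asymp\tau^{\gamma-2}/(\pi\varepsilon^\gamma),$$
which is the claimed bound in each case. ■

**Proof of Theorem 4(a)** If $\lambda=2$, compare a function from part (b) with its shift by $3\varepsilon$. The Kullback–Leibler divergence is at most $9n\varepsilon^2/2$, so $n\gtrsim\varepsilon^{-2}$. Assume from now on that $\gamma>2$ and $2\rho<a-\gamma$.

*Step 1: two hypotheses.* Put $t_j=2^j\varepsilon$. Let $J$ be the least integer with $t_J\ge A\varepsilon^{1/(1+\rho)}$, where $A$ is a large constant. Set
$$v_j=\varepsilon^2t_j^{\gamma-2},\qquad h_j=v_j^{1/d},\qquad \tau_j=h_j^\beta=v_j^{1/a}.$$
Thus $q=2^{(\gamma-2)/a}$. Condition (2) holds because $h_j^d/\tau_j^\gamma=\tau_j^{a-\gamma}\to0$ uniformly in $j$. Since $2\rho<a-\gamma$, we also have
$$\zeta:=\max_j t_j/\tau_j=\big(t_J^{a+2-\gamma}\varepsilon^{-2}\big)^{1/a}\to0 .$$

Use the core profile $4\varepsilon(2u)^{d/\gamma}$ in shell $0$, and $t_j(1+6u)$ in shell $j\ge1$. Let
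$$m_j=2^j\lfloor\kappa2^j\rfloor .$$
Under $H_0$, exactly $m_j$ cells of shell $j$ are occupied. Under $H_1$, exactly $m_j+2^j$ are. The occupied cells are chosen uniformly, and independently across shells. Since $4^jv_j=t_j^\gamma$, for small $\varepsilon$ we have
$$\frac{m_j+2^j}{N_j}\le C_\kappa\zeta^\gamma\le\frac14,\qquad \frac{2^j}{\sqrt{m_j+1}}\le C_\kappa . \tag{3}$$
The distribution function $F_i$ of $f$ under $H_i$ does not depend on which cells are chosen.

*Step 2: the difference between the hypotheses.* Put
$$E=F_1-F_0,\qquad D(t)=t^\gamma-(t-\varepsilon)_+^\gamma,\qquad w(t)=t^{\gamma-2}\min(t,\varepsilon).$$
Then $D'\asymp w$. We claim that $E'\asymp w$ a.e. on $(0,t_J)$, with constants independent of $\kappa$ and $A$.

The extra core in shell $0$ contributes a constant multiple of $t^{\gamma-1}$ on $(0,4\varepsilon)$. For $j\ge1$, the $2^j$ extra cores take values in $[t_j,4t_j]$. Their density is at most $C2^jv_j/t_j=C\varepsilon t_j^{\gamma-2}$, and on $[2t_j,4t_j]$ it is at least $c\varepsilon t_j^{\gamma-2}$. Together, the extra cores therefore contribute $\asymp w(t)$.

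The extra rims of shell $j$, and the vacant cells that are replaced, take only values $\ge4t_j$. They change the density by at most
$$C\sum_{j:\,4t_j\le t}\frac{2^jv_j}{\tau_j}\le C\zeta\varepsilon\sum_{j:\,4t_j\le t}t_j^{\gamma-2}\le C\zeta w(t).$$
Since $\zeta\to0$, the claim follows.

*Step 3: making the power laws exact.* Define
$$\Phi(t)=D^{-1}(E(t))\ \ \text{for } t\le t_J,\qquad \Phi(t)=t\,\Phi(t_J)/t_J\ \ \text{for } t>t_J .$$
We have $D(t)\asymp tw(t)$ for all $t>0$, and $E(t)\asymp tw(t)$ for $t\le t_J$. Since $w$ is increasing, $\Phi(t)\asymp t$. Since also $w(2t)\le Cw(t)$, Step 2 gives $\Phi'=E'/(D'\circ\Phi)\asymp1$ on $(0,t_J)$. Hence $\Phi$ is bi-Lipschitz, with constants independent of $\kappa$ and $A$. We use $\Phi\circ f$ in place of $f$.

Under $H_0$, shells with $t_j<\varepsilon/\kappa$ have no occupied cell, so $f\ge\varepsilon/\kappa$ for small $\varepsilon$. The occupied cells of shell $j$ take values $\ge t_j$ and have density at most $Cm_jv_j/t_j\le C\kappa t_j^{\gamma-1}$. Summing over $j$ and using (F2) gives $F_0'(t)\le C\kappa t^{\gamma-1}$.

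We can therefore fix $\kappa$ so small that, under $H_0$, the function $\Phi\circ f$ is at least $2\varepsilon$ and has density at most $\frac\gamma2(t-\varepsilon)_+^{\gamma-1}$. Apply Lemma 6, with $e=t_*=\varepsilon$, to
$$G(t)=(t-\varepsilon)_+^\gamma-F_0(\Phi^{-1}(t)).$$
Add this same well under both hypotheses.

Under $H_0$ the total distribution function is $(t-\varepsilon)_+^\gamma$ for $t<2$. Thus $M=-\varepsilon$, and Assumption 3 holds with no remainder.

Under $H_1$ the total is $(t-\varepsilon)_+^\gamma+E(\Phi^{-1}(t))$. For $t\le\Phi(t_J)$ this equals $t^\gamma$, so $M=0$. For larger $t$ we use $|E|\le\sum_j2^jv_j\le C\varepsilon t_J^{\gamma-1}$. The relative deviation from $t^\gamma$ is then at most
$$C\varepsilon/t\le C\varepsilon t_J^{-1-\rho}t^\rho\le CA^{-1}t^\rho .$$
For large $A$, Assumption 3 holds under $H_1$ too. Assumption 2 follows from (F1) and Lemma 6.

*Step 4: testing.* Pass from $H_0$ to $H_1$ one shell at a time. Conditionally on the other shells, Lemma 5(ii) applies to shell $j$, with $r=2^j$ and signals bounded by $C\tau_j$. Since $N_j\asymp\tau_j^{\gamma-a}$, (3) shows that the total variation distance between the two laws of the data is at most
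$$C\sum_{j\le J}\big(n\tau_j^{a+2-\gamma}\big)^{1/6}\le C\big(n\tau_J^{a+2-\gamma}\big)^{1/6}.$$
An estimator with accuracy $\varepsilon/3$ and success probability $3/4$ forces this distance to be at least $1/2$. Hence $n\gtrsim v_J^{-(a+2-\gamma)/a}$. Finally $v_J\asymp\varepsilon^{(\gamma+2\rho)/(1+\rho)}$, and (1) completes the proof. ■

Additional smoothness and a more accurate power law each make the value easier to estimate. The next result shows that a learner who knows that one of the two is present, but not which, gains nothing in the worst case.

**Theorem 7** *Let $\gamma>2$, $\beta<\beta_1\le\min(1,d/\gamma)$ and $0<\rho\le a-\gamma$. Let $B,K,\sigma$ be large enough. Estimating $M$ to accuracy $\varepsilon$, with probability $3/4$ uniformly over*
$$\mathcal Q(\beta_1,\gamma,0)\cup\mathcal Q(\beta,\gamma,\rho),$$
*requires at least $c\varepsilon^{-\lambda(\beta,\gamma,0)}$ measurements. This exponent is strictly larger than the minimax exponent of either class.*

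**Proof** Put $v=\varepsilon^\gamma$ and $\tau=v^{1/a}$. Since $\gamma<a$, we have $\varepsilon=o(\tau)$ and $v=o(\tau^\gamma)$. Let $F=D$ on $[0,2\varepsilon]$, with $D$ as above, and continue $F$ with slope $v/\tau$. Set
$$G(t)=t^\gamma-F(\min(t,\tau)).$$
Then $G$ vanishes on $[0,\varepsilon]$, and $G'(t)\asymp(t-\varepsilon)^{\gamma-1}$ for $t>\varepsilon$. By Lemma 6, applied with $\beta_1$, the corresponding well $g$ gives a member of $\mathcal Q(\beta_1,\gamma,0)$ with $M=-\varepsilon$.

Let $\phi(x)=F^{-1}((2\|x\|)^d)$ on the cube $\{\phi\le3\tau\}$, whose volume is of order $v$. Where $\phi\le2\varepsilon$, it is $\beta$-Hölder by the computation in Lemma 6. Elsewhere its slope is $O(\tau/v^{1/d})$, on a cube of side $O(v^{1/d})$. Since $\tau=v^{\beta/d}$, the function $\phi$ has a bounded $\beta$-Hölder constant.

The region $\{2\tau\le g\le3\tau\}$ contains $N\asymp\tau^\gamma/v$ disjoint translates of this cube, with centers $x_i$. Let $f_i=\min(g,\phi(\cdot-x_i))$ on the $i$th translate, and $f_i=g$ elsewhere. Since $\phi(\cdot-x_i)\ge g$ on the boundary of the translate, $f_i$ is $\beta$-Hölder.

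For $t\le\tau$, the distribution function of $f_i$ is $G(t)+F(t)=t^\gamma$. For $\tau<t\le1$ it is $t^\gamma+O(v)$. The relative error is $O(\tau^{a-\gamma})$, which is both $o(1)$ and $O(t^\rho)$. Thus $f_i$ gives a member of $\mathcal Q(\beta,\gamma,\rho)$ with $M=0$.

Since $|f_i-g|\le3\tau$, Lemma 5(ii) with $m=0$ and $r=1$ shows that accuracy $\varepsilon/3$ requires $n\gtrsim N/\tau^2\asymp\varepsilon^{-\lambda(\beta,\gamma,0)}$. ■

## 4. Upper bounds

### 4.1. Preliminary results

Fix $z\in\mathbb R$ and $s\in(0,1]$ with $M\le z+3s$. For $p\in\{2,3,4\}$ put
$$\psi_p(y)=\Big(\frac{(y-z)_+}{s}\Big)^p,\qquad G_p=\int\psi_p(\eta(x))\,dx,\qquad u(x)=(z-\eta(x))_+ .$$
Assumption 3 implies
$$\mathrm{Vol}\{u\le t\}\le\mu(t+3s)\le C(t+s)^\gamma,\qquad t\ge0 . \tag{4}$$
In particular $G_p\le Cs^\gamma$. The following lemma adapts the randomized debiasing scheme of Blanchet and Glynn (2015).

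**Lemma 8** *For each $x$, using $O(s^{-2})$ measurements at $x$ in expectation, one can produce a random variable $U_p(x)$ with*
$$\mathbb EU_p(x)=\psi_p(\eta(x)),\qquad \mathbb EU_p(x)^2\le Ce^{-cu(x)/s}.$$

**Proof** See Appendix B. ■

Our estimator of $G_p$ combines dyadic elimination with two classical Monte Carlo devices: stratification (Haber (1966)), and splitting with Russian roulette (see Kahn and Harris (1951)).

Let $v\in[s^a,1]$. After increasing $v$ by a factor of at most $2^d$, assume $v=2^{-dm}$ for an integer $m\ge0$. Dyadic cubes of level $m$, that is, of side $2^{-m}$, are called *leaves*. Put $\delta_k=2^{-\beta k}$, and let $J$ be the least integer with $\delta_J\le s$. Then $m\le J$.

Let $k_*=m$ if $\gamma>2$, and $k_*=J$ otherwise. Set
$$\theta=2^{-d-2},\qquad \alpha_k=\theta\,2^{-(d+1)|k-k_*|},\qquad n_k=\lceil C\delta_k^{-2}\log(2/\alpha_k)\rceil .$$
By Bernstein's inequality, we can choose $C$ so that the mean of $n_k$ measurements at a point errs by more than $\delta_k$ with probability at most $\alpha_k$.

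> **Algorithm 1: Sieve$(z,s,v)$.**
>
> 1. Associate an independent uniform point $X_Q\in Q$ with every dyadic cube $Q$ of level at most $m$. Give every leaf $R$ the weight $W_R=1$.
> 2. For $k=0,\dots,J$, process each cube $Q$ of level $\min(k,m)$ whose leaves have nonzero weight:
>    - Average $n_k$ new measurements at $X_Q$.
>    - If the average is at least $z-(B+2)\delta_k$, set $\omega_{k,Q}=1$. Otherwise set $\omega_{k,Q}=1/\theta$ with probability $\theta$, and $\omega_{k,Q}=0$ with probability $1-\theta$.
>    - Multiply the weight of every leaf in $Q$ by $\omega_{k,Q}$.
> 3. Call the points $X_R$ with $W_R\ne0$ the *survivors*. Using new measurements at the survivors, return $\hat G_p=v\sum_RW_RU_p(X_R)$ for $p=2,3,4$.

**Proposition 9** *If $M\le z+3s$, then $\mathbb E\hat G_p=G_p$ and $\mathrm{Var}\,\hat G_p\le Cvs^\gamma$. The expected number of survivors is at most $Cs^\gamma/v$. The expected number of measurements is at most*
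$$Cv^{-1}\max\big(v^{(\gamma-2)/a},\,s^{\gamma-2}\big)\log^2(2/s), \tag{5}$$
*and the logarithmic factor can be omitted when $\gamma\neq2$.*

**Proof** For the analysis, generate all $\omega_{k,Q}$ and $U_p(X_R)$, including those the algorithm skips. Conditionally on the points, the $\omega_{k,Q}$ are independent with mean $1$, and they are independent of the $U_p(X_R)$. Let $R_k$ be the ancestor of the leaf $R$ at level $\min(k,m)$, so that $W_R=\prod_k\omega_{k,R_k}$. Since $\mathbb E\sum_Rh(X_R)=v^{-1}\int h$ for every integrable $h$, the estimator is unbiased.

Write $u_R=u(X_R)$. We have $|\eta(X_{R_k})-\eta(X_R)|\le B\delta_k$. Hence, conditionally on the points, $\mathbb E\omega_{k,R_k}^2\le1/\theta$ always, and
$$u_R\le\delta_k\ \Longrightarrow\ \mathbb E\omega_{k,R_k}^2\le1+\alpha_k/\theta, \tag{6}$$
$$u_R>(2B+3)\delta_k\ \Longrightarrow\ \Pr(\omega_{k,R_k}\ne0)\le\alpha_k+\theta\le2\theta . \tag{7}$$

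*Variance.* Let $\varphi_R=\psi_p(\eta(X_R))\in[0,81]$. Decompose
$$\hat G_p-G_p=\Big(v\sum_R\varphi_R-G_p\Big)+v\sum_R(W_R-1)\varphi_R+v\sum_RW_R\big(U_p(X_R)-\varphi_R\big).$$
The first term has second moment at most $v^2\,\mathbb E\sum_R\varphi_R^2\le CvG_p\le Cvs^\gamma$.

Only leaves with $u_R=0$ enter the second term. For two such leaves, (6) and $\sum_k\alpha_k/\theta\le3$ bound the conditional covariance:
$$\mathrm{Cov}(W_R,W_{R'})=\prod_{k:\,R_k=R'_k}\mathbb E\omega_{k,R_k}^2-1\le C\sum_{k:\,R_k=R'_k}\alpha_k .$$
Given $R$ and $k$, the number of leaves $R'$ with $R_k'=R_k$ is $2^{d(m-k)_+}$. This is at most $2^{d|k-k_*|}$, because $k_*\ge m$. So the sum of the covariances over $R'$ is bounded. The second term therefore has second moment at most $Cv^2\,\mathbb E\sum_R\varphi_R\le Cvs^\gamma$.

For the third term, at most $C+\beta^{-1}\log_2(1+u_R/s)$ indices $k\le J$ have $\delta_k<u_R$. Applying (6) to the other indices gives $\mathbb E(W_R^2\,|\,\text{points})\le C(1+u_R/s)^C$. By Lemma 8 and (4), the second moment of the third term is at most
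$$Cv\int(1+u/s)^Ce^{-cu/s}\,dx\le Cv\sum_{i\ge1}i^Ce^{-ci}(is)^\gamma\le Cvs^\gamma .$$

*Cost.* Fix $k\le J+1$. Let $j_R$ be the least $i<k$ with $u_R>(2B+3)\delta_i$, and let $j_R=k$ if there is none. By (7), the leaf $R$ has nonzero weight after steps $0,\dots,k-1$ with conditional probability at most $(2\theta)^{k-j_R}$.

By (4) and $\beta\gamma\le d$, the expected number of leaves with $j_R=j$ is at most
$$C\delta_j^\gamma/v\le C2^{d(k-j)}\delta_k^\gamma/v .$$
Since $2\theta\cdot2^d=1/2$, the expected number of leaves with nonzero weight is at most $C\delta_k^\gamma/v$. Taking $k=J+1$ bounds the number of survivors.

Each cube processed at step $k$ contains $2^{d(m-k)_+}$ such leaves. The expected number of measurements is thus at most
$$C\sum_{k=0}^J(1+|k-k_*|)\,\delta_k^{\gamma-2}2^{d\min(k,m)}+Cs^{\gamma-2}/v .$$
The sequence $\delta_k^{\gamma-2}2^{d\min(k,m)}$ has successive ratios $2^{d-\beta\gamma+2\beta}>1$ up to $k=m$, and $2^{\beta(2-\gamma)}$ afterwards. It is maximal at $k_*$, which gives (5). If $\gamma\ne2$, it decays geometrically away from $k_*$, and the logarithm disappears. ■

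### 4.2. Model selection

When both exponents are attained, both can be read off a pilot estimate. This parallels the estimation of smoothness in Minsker (2013) and of the tail exponent in Carpentier and Valko (2015).

**Lemma 10** *Suppose Assumptions 1–4 hold with $\beta\ge\nu$, and that $\nu,B,K,\sigma,B_2$ are known. For large $n$, using $n/2$ measurements, one can find $\hat\beta\in[\nu,1]$ and $\hat\gamma\in[0,d/\hat\beta]$ such that, with probability at least $1-1/n$,*
$$0\le\beta-\hat\beta\le C/\log n,\qquad|\hat\gamma-\gamma|\le C/\log n .$$
*Here $C$ depends only on $d$ and the known constants.*

**Proof** Let $\delta=n^{-1/(3+d/\nu)}$. Take $C\delta^{-2}\log n$ measurements at each point of a grid of mesh $c\delta^{1/\nu}$. This uses $o(n)$ measurements. With probability at least $1-1/n$, it gives a piecewise constant $\hat\eta$ with $\sup|\hat\eta-\eta|\le\delta$.

On this event, the set $\{\hat\eta\ge\max\hat\eta-3\delta\}$ lies between $\{\Delta\le\delta\}$ and $\{\Delta\le5\delta\}$. Its volume $V$ therefore satisfies $\log V/\log\delta=\gamma+O(1/\log n)$.

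Choose a dyadic side length $h\asymp\sqrt\delta$. The largest oscillation of $\eta$ on a dyadic cube of side $h$ lies in $[B_2h^\beta,Bh^\beta]$. The corresponding oscillation $\Omega$ of $\hat\eta$ differs from it by at most $2\delta=o(h^\beta)$. Thus $\log\Omega/\log h=\beta+O(1/\log n)$.

Subtract $C/\log n$ from the latter estimate and project onto $[\nu,1]$ to obtain $\hat\beta$. Project the former onto $[0,d/\hat\beta]$ to obtain $\hat\gamma$. ■

### 4.3. Estimation procedure: details and analysis

Replace $\rho$ by $0$ if $\gamma\le2$, and by $\min(\rho,(a-\gamma)/2)$ otherwise. This enlarges the class without changing $\lambda$, and it ensures $s^{\gamma+2\rho}\ge s^a$. Put $c_0=e^{-2K}2^{-\gamma-2}$. The last step below is a variant of the moment estimator of Dekkers et al. (1989).

> **Algorithm 2: Estimating $M$ to accuracy $\varepsilon$.**
>
> Let $s=(\varepsilon/C_1)^{1/(1+\rho)}$, with $C_1$ large. Let $s_i=(2/3)^i$, and let $I$ be the least integer with $3s_I\le s$.
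>
> 1. From $O(1)$ measurements on a fixed grid, find $z_0$ such that $M\in[z_0,z_0+3]$ with probability at least $0.99$.
> 2. For $i=0,\dots,I-1$, run Sieve$(z_i+s_i,\,s_i,\,s_i^\gamma)$ independently $O(I-i)$ times. Average the values $\hat G_2$ in groups of constant size and take the median of the averages. If it exceeds $c_0s_i^\gamma/2$, set $z_{i+1}=z_i+s_i$. Otherwise set $z_{i+1}=z_i$.
> 3. Put $z=z_I-s$ and run Sieve$(z,s,s^{\gamma+2\rho})$. Let $\hat w$ be the projection of
> $$4\hat G_3/\hat G_4-3\hat G_2/\hat G_3$$
> onto $[1/2,1]$, with $\hat w=1$ if a denominator vanishes. Return $\hat M=z+s/\hat w$.

**Theorem 11** *The upper bounds of Theorem 2 hold for all $B,K,\sigma$. The bound on $n_{\rm val}$ is attained by Algorithm 2, stopped when its budget is exhausted.*

**Proof** *Localization.* Suppose $M\in[z_i,z_i+3s_i]$ at the start of round $i$. Then Proposition 9 applies in that round. If $M\le z_i+s_i$, we have $G_2=0$. If $M\ge z_i+2s_i$, we have $G_2\ge\mu(s_i/2)/4\ge c_0s_i^\gamma$.

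Each run has variance at most $Cs_i^{2\gamma}$. By the inequalities of Chebyshev and Hoeffding, the median is within $c_0s_i^\gamma/4$ of $G_2$, except with probability $2^{i-I}/100$. When it is, $M\in[z_{i+1},z_{i+1}+3s_{i+1}]$. So with probability at least $0.98$ all these intervals contain $M$, and then
$$y:=(M-z)/s\in[1,2].$$

*Extrapolation.* By Fubini's theorem and Assumption 3,
$$G_p=\int_0^yp(y-t)^{p-1}\mu(st)\,dt=e^\ell s^\gamma y^{\gamma+p}\Big(\prod_{i=1}^p\frac i{\gamma+i}\Big)\big(1+O(s^\rho)\big). \tag{8}$$
In step 3 the standard deviation of $\hat G_p$ is $O(s^{\gamma+\rho})$. Hence, with conditional probability at least $0.99$, all three $\hat G_p$ have the form of the right side of (8).

If $s^\rho$ is below a small constant, it follows that
$$p\,\hat G_{p-1}/\hat G_p=(\gamma+p)/y+O(s^\rho),\qquad p=3,4 .$$
Subtracting gives $\hat w=1/y+O(s^\rho)$. If $s^\rho$ is not that small, the same conclusion holds because $\hat w$ and $1/y$ both lie in $[1/2,1]$. Therefore $|\hat M-M|\le Cs^{1+\rho}\le\varepsilon$ for large $C_1$.

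*Cost.* Count only the rounds entered with an interval containing $M$. We omit the factor $\log^2(1/\varepsilon)$ that appears when $\gamma=2$. By (5), the expected cost of step 2 is at most
$$C\sum_{i<I}(I-i)s_i^{-\lambda(\beta,\gamma,0)}\le Cs^{-\lambda(\beta,\gamma,0)}.$$
For $\gamma>2$, this and the expected cost of step 3 are both at most $Cs^{-(\gamma+2\rho)(a+2-\gamma)/a}$. By (1), this is of order $\varepsilon^{-\lambda(\beta,\gamma,\rho)}$. For $\gamma\le2$, both are at most $C\varepsilon^{-2}$. By Markov's inequality, stopping at $100$ times the resulting bound adds at most $0.01$ to the failure probability.

*Location.* Run steps 1 and 2 with $s=\varepsilon/4$, and put $z=z_I-s$. Then run Sieve$(z,s,s^\gamma)$ a large constant number of times.

In each run, $v\sum_RW_R\psi_2(\eta(X_R))$ is a conditional expectation of $\hat G_2$. Its mean is at least $c_0s^\gamma$, and its variance is at most $Cs^{2\gamma}$. So with probability at least $0.99$ it is positive in some run. In that case some survivor has $\eta>z$, and hence $\Delta<2s$.

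The total number of survivors is $O(1)$ with probability at least $0.99$. Using $O(s^{-2})$ further measurements, estimate $\eta$ at all of them to within $s$, with probability at least $0.99$. The empirically best survivor then has $\Delta\le4s=\varepsilon$. The cost is bounded as above.

*Level set.* This is the elimination argument of Minsker (2013) with $\beta$ known. At level $k$, estimate $\eta$ to within $\delta_k$ at the center of each retained closed dyadic cube, using $C\delta_k^{-2}\log(1/\varepsilon)$ measurements per cube. Discard the cubes whose estimates are more than $(B+2)\delta_k$ below the largest, and split the others.

By a union bound, all estimates are accurate with probability at least $3/4$. Then no cube meeting $L_M$ is discarded, and the retained cubes lie in $\{\Delta\le(3B+4)\delta_k\}$. There are $O(\delta_k^{\gamma-a})$ of them. Stop when $(3B+4)\delta_k\le\varepsilon$, and sum the costs over $k$. ■

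Theorem 7 shows that these rates for the value cannot be attained adaptively over all the classes. Self-similarity removes the obstruction.

**Theorem 12** *Fix $\nu\in(0,1]$ and $B,K,\sigma,B_2$. For large $n$ there is a strategy with $n$ measurements, not depending on $(\beta,\gamma,\rho)$, with the following property. For all $\beta\in[\nu,1]$, $\gamma\in(0,d/\beta]$ and $\rho\ge0$, and every $P\in\mathcal Q(\beta,\gamma,\rho)$ satisfying Assumption 4,*
$$|\hat M-M|\le C\Big(\frac{\log^4n}{n}\Big)^{1/\lambda(\beta,\gamma,\rho)}$$
*with probability at least $1-2/n$.*

**Proof** Compute $\hat\beta$ and $\hat\gamma$, and work on the event of Lemma 10. Consider Algorithm 2 run with parameters $(\hat\beta,\hat\gamma,\rho')$ and accuracy $\varepsilon\ge1/n$, where $\rho'\le\rho$.

Assumption 2 holds with $\hat\beta$, since $\hat\beta\le\beta$. Apart from (8), the proofs of Proposition 9 and Theorem 11 use Assumption 3 only through $\mu(t)\asymp t^\gamma$ for $c/n\le t\le1$. In this range $t^{\hat\gamma}\asymp t^\gamma$. Expansion (8) holds with the true $\gamma$, which cancels in $\hat w$.

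Consequently, after a change of constants including $c_0$, the algorithm has accuracy $\varepsilon$ with probability at least $3/4$ under the budget
$$C\varepsilon^{-\lambda(\hat\beta,\hat\gamma,\rho')}\log^2n .$$
Because we keep the logarithm in (5), all constants are uniform over $\hat\beta\in[\nu,1]$ and $\hat\gamma,\rho'\in[0,d/\nu]$.

It remains to select $\rho'$, for which we use the method of Lepski (1990). For $0\le i\le(d/\nu)\log n$, put
$$\rho_i=\frac i{\log n},\qquad\varepsilon_i=\Big(\frac{C_2\log^4n}n\Big)^{1/\lambda(\hat\beta,\hat\gamma,\rho_i)} .$$
Let $\hat M_i$ be the median of $C\log n$ independent runs with parameters $(\hat\beta,\hat\gamma,\rho_i)$ and accuracy $\varepsilon_i$, each stopped at its budget. For large $C_2$, all runs together use at most $n/2$ measurements. Let $\hat\imath$ be the largest index for which
$$\bigcap_{i\le\hat\imath}[\hat M_i-\varepsilon_i,\ \hat M_i+\varepsilon_i]\neq\emptyset,$$
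and let $\hat M$ be the midpoint of this intersection.

Let $i_*$ be the largest index with $\rho_{i_*}\le\rho$. With conditional probability at least $1-1/n$, every interval with $i\le i_*$ contains $M$. Then $\hat\imath\ge i_*$, so $|\hat M-M|\le2\varepsilon_{i_*}$.

The function $\lambda$ is Lipschitz on the parameter range and equals $2$ for $\rho\ge d/(2\nu)$. Hence $\lambda(\hat\beta,\hat\gamma,\rho_{i_*})=\lambda(\beta,\gamma,\rho)+O(1/\log n)$. An error of this size in the exponent changes $\varepsilon_{i_*}$ only by a bounded factor. ■

## 5. Concluding remarks

An upper bound on $\mu$ limits the number of candidates for the maximum. A lower bound guarantees that good points are numerous, which helps to find one of them but not to find all. A second-order condition ties the maximum to the values below it, which helps only to estimate $M$. Theorem 2 quantifies each of these effects.

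Self-similarity also takes on a new role. It is not needed to reach the one-sided rate, up to logarithms, for a near-maximizer and hence for the value (see Grill et al. (2015)). By Theorems 7 and 12, it suffices for adaptive extrapolation and cannot simply be dropped there.

We have left logarithmic gaps at $\gamma=2$, for the level set, and in the adaptive bound. The results are also confined to $\beta\le1$. For smoother functions, near-maximal sets can be thin in some directions, and both the sieve and the lower bound would need to be changed.

## Appendix A. Proof of Lemma 5

(i) Let $P_\emptyset$ and $P_i$ be the laws of the data under $\eta_\emptyset$ and $\eta_{\{i\}}$. Let $n_i$ count the measurements in the interior of cell $i$. The chain rule gives $\mathrm{KL}(P_\emptyset\|P_i)\le\tau^2\mathbb E_\emptyset n_i/2$. By Pinsker's inequality,
$$P_i(\text{guess}=i)\le P_\emptyset(\text{guess}=i)+\tfrac\tau2\sqrt{\mathbb E_\emptyset n_i}.$$
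Average over $i$ and apply Jensen's inequality.

(ii) We simulate the noisy measurements from a few exact membership queries, in the spirit of Feige et al. (1994). Put $p=\chi^{1/3}$. We may assume $0<p\le1/8$.

Give cell $i$ a tape of independent $N(\tau b_i,1)$ variables, where $b_i=1\{i\in S\}$. A measurement at a point $x$ of this cell can be generated from the next tape entry $Z$ as
$$\eta_\emptyset(x)+\frac{g_i(x)}\tau Z+\sqrt{1-g_i(x)^2/\tau^2}\;\xi,$$
with an independent standard normal $\xi$. It therefore suffices to simulate the tapes.

Let $n_0=\lfloor p^2/\tau^2\rfloor$, and let $Q_b$ be the law of the first $n_0$ entries when $b_i=b$. Since $\mathrm{TV}(Q_0,Q_1)\le\tau\sqrt{n_0}\le p$, we can write
$$Q_b=(1-p)Q+pQ_b',$$
with $Q$ independent of $b$.

The simulator marks each cell independently with probability $p$. For a marked cell, it queries $b_i$ and draws the first $n_0$ entries from $Q'_{b_i}$. For an unmarked cell, it draws them from $Q$. If a later entry is needed, it queries $b_i$, unless it has already done so, and draws from $N(\tau b_i,1)$. This produces the correct law for every $S$.

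At most $n/(n_0+1)\le pN$ tapes are read beyond entry $n_0$. If $V$ cells are marked, the simulator thus makes at most $T=\lfloor V+pN\rfloor$ queries. We have $\mathbb ET\le2pN$, and Markov's inequality gives $\Pr(T>N/4)\le8p$.

Condition on the marks, with $T\le N/4$, and on all auxiliary randomness. Pad the queries to exactly $T$ distinct cells. The data are then a fixed function of the answers. By exchangeability, the answers are distributed as $T$ draws without replacement from $N$ bits containing $m$ ones, or $m+r$ ones.

In the first case, let $H_k$ be the number of ones left after $k<T$ draws. Given the same past, the next answer is $1$ with probability $H_k/(N-k)$ in the first case and $(H_k+r)/(N-k)\le1/3$ in the second. The divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. So this step contributes at most $\frac{2r^2}{N}\mathbb E\frac1{H_k+1}$ to the divergence. By Vandermonde's identity,
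$$\mathbb E\frac1{H_k+1}=\frac1{(m+1)\binom N{N-k}}\sum_{h\ge0}\binom{m+1}{h+1}\binom{N-m}{N-k-h}\le\frac{N+1}{(m+1)(N-k+1)}\le\frac4{3(m+1)} .$$
The total divergence is therefore at most $3Tr^2/(N(m+1))$. The inequalities of Pinsker and Jensen yield
$$\mathrm{TV}(\mathbb P_m,\mathbb P_{m+r})\le8p+r\sqrt{3p/(m+1)},$$
which proves the claim. ■

## Appendix B. Proof of Lemma 8

Write $\psi=\psi_p$ and $n_0=\lceil s^{-2}\rceil$. For $l\ge0$, let $A_l$ and $A_l'$ be independent averages of $2^ln_0$ measurements at $x$. Put
$$D_l=\psi\Big(\frac{A_l+A_l'}2\Big)-\frac{\psi(A_l)+\psi(A_l')}2 .$$
Draw an independent index $L$ with $\Pr(L=l)=q_l=\frac23\,3^{-l}$, and set
$$U_p(x)=\psi(A_0)+D_L/q_L .$$
Only $A_0$, $A_L$ and $A'_L$ are needed, so the expected cost is at most $n_0(1+\sum_l2^{l+1}q_l)\le Cs^{-2}$.

Let $Z_l=2^{l/2}(A_l-\eta(x))/s$, and define $Z_l'$ likewise. Bernstein's inequality gives $\Pr(|Z_l|\ge t)\le Ce^{-ct}$, uniformly in $l$ and $s$. In particular,
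$$\Pr(A_l>z)\le Ce^{-cu(x)/s}.$$
Since $\eta(x)\le z+3s$, we also have $(A_l-z)_+/s\le3+|Z_l|$.

The derivative $\psi'$ is locally Lipschitz, and $|\psi''(y)|\le12s^{-2}\big(1+(y-z)_+^2/s^2\big)1\{y>z\}$ a.e. Hence
$$|D_l|\le C2^{-l}\big(1+|Z_l|+|Z_l'|\big)^4\,1\{\max(A_l,A_l')>z\}.$$
The Cauchy–Schwarz inequality now gives $\mathbb ED_l^2\le C4^{-l}e^{-cu(x)/s}$. In the same way, $\mathbb E\psi(A_0)^2\le Ce^{-cu(x)/s}$. Since $\sum_l4^{-l}/q_l<\infty$, the bound on $\mathbb EU_p(x)^2$ follows.

Finally, $\mathbb ED_l=\mathbb E\psi(A_{l+1})-\mathbb E\psi(A_l)$ and $\sum_l\mathbb E|D_l|<\infty$. The sum telescopes, and the uniform moment bounds give
$$\mathbb EU_p(x)=\lim_{l\to\infty}\mathbb E\psi(A_l)=\psi(\eta(x)).\qquad■$$
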